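# Sharp Mixing Times for Gaussian Invariant Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data a Gaussian invariant sampler needs in order to mix at a dimension-free rate. For logistic regression with $n$ observations and $d$ Gaussian covariates, Gaussian invariant MALA with the Laplace preconditioner has mixing time of order $1+d/n^{2/3}$, up to logarithms, and no constant preconditioner does better. It is therefore dimension-free when $n\gtrsim d^{3/2}$, although the Laplace approximation itself requires $n\gg d^2$. The Gaussian invariant random walk has mixing time of order $1+d^2/n$. The version of MALA that uses the exact Hessian at every step is at least as slow as this random walk. The results follow from upper and lower bounds for general well-conditioned targets, in which the Frobenius norm of the third derivative replaces the dimension. We also attain the rate $1+d/n^{2/3}$ starting from the mode.

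## 1 Introduction

A Metropolis–Hastings (MH) chain for a target $\pi\propto e^{-U}$ on $\mathbb R^d$ draws $y\sim q(\cdot|x)$ and moves from $x$ to $y$ with probability
$$\alpha(x,y)=1\wedge\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}.$$
Write $P$ for its kernel, $\bar P=(I+P)/2$ for the lazy version and $\bar\alpha$ for the stationary acceptance rate. A law $\nu$ is *$M$-warm* if $\nu\le M\pi$. We measure efficiency by the mixing time
$$t(\varepsilon,M)=\min\{k:\ \|\nu\bar P^k-\pi\|_{TV}\le\varepsilon\ \text{ for every $M$-warm }\nu\}.$$

The Metropolis adjusted Langevin algorithm (MALA) needs about $d^{1/3}$ steps even on a standard Gaussian (Roberts and Rosenthal, 1998; Chewi et al., 2021). Tang and Yang (2024) proved the same upper bound for posteriors with large $n$. Titsias et al. (2025) remove the cost on Gaussians by making the proposal reversible for Gaussian targets. They give three such *Gaussian invariant* (GI) samplers, which use zero, one and two derivatives of $U$.

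Posteriors become Gaussian as data accumulate, so it is natural to ask how much data each of these samplers needs before its cost stops growing with $d$. Existing theory does not settle this, for two reasons:

(a) The scaling analysis of Titsias et al. (2025) concerns product targets and a constant preconditioner. Eberle (2014) proved dimension-free bounds for the first two proposals, but through an auxiliary norm suited to discretized function spaces.

(b) Comparing the posterior with its Laplace approximation can only work when $n\gg d^2$, since that condition is in general necessary for the approximation to be accurate (Katsevich, 2023).

We answer the question for Bayesian logistic regression with a flat prior, the first example of Titsias et al. (2025). Up to logarithms, the optimally tuned mixing times are as follows.

| Sampler | Derivatives per step | Mixing time |
|---|---|---|
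| GI-RWM, Laplace parameters | none | $1+d^2/n$ |
| GI-MALA, Laplace preconditioner | gradient | $1+d/n^{2/3}$ |
| GI-MALA, Hessian preconditioner | gradient and Hessian | at least $1+d^2/n$ |

For example, at $n=d^{3/2}$ the middle sampler mixes in $O(1)$ steps, while the other two need at least a constant times $\sqrt d$.

Our second contribution is a start from the mode with total cost $\tilde O(1+d/n^{2/3})$, where $\tilde O$ hides powers of $\log(n/\varepsilon)$. The best general high-accuracy bound we know of is $\tilde O(d^{1/5})$ gradient queries (Chen et al., 2026b). The bound of Chen et al. (2026a) adapts to the Frobenius Lipschitz constant of the Hessian. That constant is of order $\sqrt{d/n}$ here, which gives $\tilde O(1+(d^2/n)^{1/5})$. Our bound is polynomially smaller when $n=d^a$ with $9/7<a<2$, and it extends the polylogarithmic regime from $n\gtrsim d^2$ to $n\gtrsim d^{3/2}$.

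Two other results use different cost models, and we do not supersede them. Chak and Zanella (2025) obtain $\tilde O(nd)$ arithmetic operations for the Gibbs sampler, through $\tilde O(d)$ sequential updates. OpenAI (2026) obtains $d^{o(1)}$ queries at constant accuracy with unrestricted computation between queries.

### 1.1 Outline

Section 2 recalls the samplers. Section 3 states the result for logistic regression, and Section 4 gives the general bounds behind it. Section 5 discusses limitations. The proofs are in the appendix.

## 2 Gaussian invariant proposals

For $\gamma\in(0,2)$, the three proposals of Titsias et al. (2025) are
$$\text{GI-RWM:}\qquad \mathcal N\big((1-\gamma)x+\gamma\mu,\ (2\gamma-\gamma^2)\Sigma\big),\tag{1}$$
$$\text{GI-MALA:}\qquad \mathcal N\big(x-\gamma\Sigma\nabla U(x),\ (2\gamma-\gamma^2)\Sigma\big),\tag{2}$$
$$\text{Hessian GI-MALA:}\qquad \mathcal N\big(x-\gamma A_x\nabla U(x),\ (2\gamma-\gamma^2)A_x\big),\quad A_x=[\nabla^2U(x)]^{-1}.\tag{3}$$
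Ordinary MALA is (2) with $2\gamma$ in place of $2\gamma-\gamma^2$. All of these commute with affine changes of variable, so any one preconditioner can be reduced to $\Sigma=I$.

Let $\Sigma=I$ and $\gamma\le1$. Define $h\in(0,\pi/2]$ by $\cos h=1-\gamma$, and put $s=\sin h$ and $\tau=\tan(h/2)$. Then $s^2=2\gamma-\gamma^2$, $s\tau=\gamma$ and $h\asymp\sqrt\gamma$. With $\xi\sim\mathcal N(0,I)$, proposal (2) is the first component of
$$\Psi_\gamma(x,\xi)=(y,\xi'),\qquad y=x-\gamma\nabla U(x)+s\xi,\qquad \xi'=\xi-\tau\nabla U(x)-\tau\nabla U(y).\tag{4}$$
This is the kick–rotate–kick integrator of split Hamiltonian Monte Carlo (Beskos et al., 2011; Casas et al., 2022). It is a composition of three shears, so its Jacobian determinant is one. Since $x=y-\gamma\nabla U(y)-s\xi'$, we have
$$\alpha(x,y)=1\wedge e^{-D(x,\xi)},\qquad D=H\circ\Psi_\gamma-H,\qquad H(x,\xi)=U(x)+|\xi|^2/2.\tag{5}$$

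Throughout, $|\cdot|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm. We write $\|F\|_p=(\mathrm E|F|^p)^{1/p}$, and square brackets denote tensor contraction.

## 3 Application to Bayesian logistic regression

Let $a_1,\dots,a_n$ be independent $\mathcal N(0,I_d)$ covariates and let $\psi(t)=\log(1+e^t)$. Given the covariates, the responses $b_i$ are independent Bernoulli variables with means $\psi'(a_i^\top\beta_0)$, where $|\beta_0|=\rho>0$. Under a flat prior the posterior is proportional to $e^{-L}$, with
$$L(\beta)=\sum_{i=1}^n\{\psi(a_i^\top\beta)-b_ia_i^\top\beta\}.$$
The *Laplace parameters* are $\mu=\hat\beta=\arg\min L$ and $\Sigma=J^{-1}$, where $J=\nabla^2L(\hat\beta)$. Correlated Gaussian covariates reduce to this case by a linear change of variable. Put
$$\Delta_n=d^{3/2}/n+\sqrt{d/n}.$$

**Theorem 1.** *Fix $\rho>0$ and $\eta\in(0,1)$. There are constants $c,C,C_0$, depending only on $(\rho,\eta)$, such that if $C_0d\le n\le e^{d/C_0}$, then the following statements hold with probability at least $1-\eta$ over the data. In them $M\ge1$ and $\varepsilon\in(0,1/2)$ are arbitrary subject to $\ell:=\log(nM/\varepsilon)\le cn$.*

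*(i) GI-MALA with the Laplace preconditioner and a suitable $\gamma$ satisfies*
$$t(\varepsilon,M)\le C\ell^4\,(1+d/n^{2/3}).$$
*If $n\ge d^{3/2}$, a suitable $\gamma$ gives $t(1/4,2)\le C$. For every $\gamma$ and every constant preconditioner,*
$$t(1/4,2)\ge c\,(1+d/n^{2/3}).$$

*(ii) GI-RWM with the Laplace parameters satisfies $t(\varepsilon,M)\le C\ell^7(1+d^2/n)$ for a suitable $\gamma$, and $t(1/4,2)\ge c(1+d^2/n)$ for every $\gamma$.*

*(iii) Hessian GI-MALA satisfies $t(1/4,2)\ge c(1+d^2/n)$ for every $\gamma$.*

*(iv) At $\gamma=1$, GI-MALA with the Laplace preconditioner has $1-C\Delta_n\le\bar\alpha\le Cn^2/d^3$. The samplers in (ii) and (iii) have $\bar\alpha\le Cn/d^2$.*

*(v) Given $\hat\beta$ and $J$, a sample within total variation distance $\varepsilon$ of the posterior can be produced with $C\log^4(n/\varepsilon)\,(1+d/n^{2/3})$ evaluations of $L$ and $\nabla L$.*

The ordering of the three samplers has a simple explanation. In stationarity, the *accepted* increments of an MH chain have a symmetric law, so any detectable asymmetry in the *proposed* increments forces rejections. In coordinates where $J=I$, the mean increment is $\gamma(\text{mode}-\text{mean})$ for (1) and $-\gamma\,\mathrm E\operatorname{div}A_x$ for (3). The latter reflects the drift term omitted by simplified position-dependent Langevin proposals (see Xifara et al., 2014). Both means have size $\gamma d/\sqrt n$, against noise of size $\sqrt\gamma$.

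For (2) the mean increment is $-\gamma\,\mathrm E\nabla U=0$. The first asymmetry appears in the third moment, which has size $\gamma^3d^{3/2}/n$ against noise of size $\gamma^{3/2}$. The ratio $d^{3/2}/n$ also governs Wilks' theorem in growing dimension (Portnoy, 1988).

## 4 Theory

We now consider a general target with $U\in C^\infty(\mathbb R^d)$. In this section constants depend only on the number $\kappa\ge1$ below, and in particular not on $d$.

**Assumption (A1).** For all $x,y$, we have $\kappa^{-1}I\preceq\nabla^2U(x)\preceq\kappa I$ and $|\nabla^2U(x)-\nabla^2U(y)|\le\kappa|x-y|$.

**Assumption (A2).** Each of $|\mathrm E_\pi\nabla^2U-I|$, $\sup_x|\nabla^3U(x)|$ and $\sup_x|\nabla^4U(x)|$ is at most $\Delta$.

Thus $\Delta=0$ for $\mathcal N(\mu,I)$, whatever the mean. The first quantity in (A2) vanishes under inverse Fisher preconditioning.

### 4.1 Upper bounds

**Theorem 2.** *Assume (A1) and (A2), and let $\Sigma=I$, $M\ge1$ and $\varepsilon\in(0,1/2)$. For $\gamma\le1$, GI-MALA satisfies $1-\bar\alpha\le C\gamma^{3/2}\Delta$. There are constants $c_1,C_1$ such that with*
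$$p=C_1\log\frac{(2+\Delta)M}{\varepsilon},\qquad \gamma=\frac{c_1}{1+p^3\Delta^{2/3}},\tag{6}$$
*it satisfies $t(\varepsilon,M)\le C\gamma^{-1}\log(M/\varepsilon)$. The same mixing bound holds for GI-RWM if $\Delta$ is replaced by $\Delta'=\Delta+|\mathrm E_\pi x-\mu|$ in $p$, and $\gamma=c_1/(1+p^6\Delta'^2)$.*

The proof compares (4) with the stationary Hamiltonian flow, as in Chen et al. (2023), and exploits volume preservation, as in Beskos et al. (2013). The step that removes the dimension is to write the energy error as a weighted divergence plus quadratic terms. The divergence is then bounded using Bakry's Riesz transform inequality.

### 4.2 Starting from the mode

Following the idea of Zhang et al. (2026), we produce a warm start by unadjusted Hamiltonian dynamics. Take $p$ and $\gamma$ from (6), with $M=9$ and accuracy $\varepsilon/2$. Let $N=\lfloor1/(2\kappa^{3/2}\gamma)\rfloor$, and start at the mode.

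**Step 1 (unadjusted rounds).** Repeat $K=\lceil C\log(dp/\gamma)\rceil$ times: draw a fresh $\xi$, apply $\Psi_{\gamma^2}$ to $(x,\xi)$ $N$ times, and keep the position.

**Step 2 (smoothing).** Draw one GI-MALA proposal with step size $\gamma$ and accept it unconditionally.

**Step 3 (adjusted chain).** Run lazy GI-MALA with step size $\gamma$ for $\lceil C\gamma^{-1}\log(1/\varepsilon)\rceil$ steps.

**Theorem 3.** *Under (A1) and (A2), the output is within total variation distance $\varepsilon$ of $\pi$. It uses at most $C\gamma^{-1}\log\{dp/(\gamma\varepsilon)\}$ evaluations of $U$ and $\nabla U$.*

### 4.3 Lower bounds

**Theorem 4.** *Assume (A1) and let $\bar T=\mathrm E_\pi\nabla^3U\neq0$. For GI-MALA or MALA, with any step size and any constant preconditioner,*
$$t(1/4,2)\ge c\,|\bar T|^{2/3}.$$
*For GI-MALA with $\Sigma=I$ we also have $\bar\alpha\le C/(\gamma^3|\bar T|^2)$.*

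Theorems 2 and 4 match up to logarithms whenever $|\bar T|\asymp\Delta$. In that case the acceptance rate passes from one to zero as $\gamma^{3/2}\Delta$ passes from small to large. This quantity is the counterpart, for dependent coordinates, of the combination $\epsilon\sqrt d\,\gamma^{3/2}$ in Theorem 4 of Titsias et al. (2025).

## 5 Discussion

For logistic regression, GI-MALA remains dimension-free well after the Laplace approximation that supplies its preconditioner has failed. That approximation first fails through its centre, which GI-MALA never uses. Recomputing the Hessian at every step introduces a drift error of the same order as the error in the centre, and the gain is lost. This favours a fixed preconditioner when $d\ll n\ll d^2$.

Our results have several limitations. We do not track the dependence on $\kappa$ or $\rho$, and the logarithmic powers are not optimized. For Hessian GI-MALA we prove only a lower bound. The lower bounds concern these particular samplers and are not oracle lower bounds. The one-off cost of computing $\hat\beta$ and $J$ is not counted.

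It would be useful to know whether the averaged Hessian that Titsias et al. (2025) use for latent Gaussian models avoids the loss in Theorem 1(iii).

## Appendix A: Proofs

We prove Theorems 2–4 first and then deduce Theorem 1.

### A.1 A divergence inequality

Under (A1), both $\pi$ and $\Pi=\pi\otimes\mathcal N(0,I)$ are measures proportional to $e^{-V}$ on some $\mathbb R^k$, with $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. We use three standard facts about such a measure. Its covariance lies between $\kappa^{-1}I$ and $\kappa I$. Its mean squared distance to the mode is at most $\kappa k$. By the Poincaré and log-Sobolev inequalities (Aida and Stroock, 1994), tensor-valued functions satisfy
$$\|F-\mathrm EF\|_p\le C\sqrt p\,\|\nabla F\|_p,\qquad p\ge2.\tag{7}$$

For a smooth field $F=(F_1,\dots,F_k)$ with each $F_j$ valued in $\mathbb R^l$, let $\delta F=\sum_j(\partial_jV\,F_j-\partial_jF_j)$. This is the adjoint of $\nabla$. The following lemma is an analogue of Meyer's inequality for Gaussian measures.

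**Lemma 1.** *For $p\ge2$, we have $\|\delta F\|_p\le Cp^2(\|F\|_p+\|\nabla F\|_p)$, with $C$ independent of $k$ and $l$.*

*Proof.* By a cutoff and Fatou's lemma we may assume that $F$ has compact support. Let $\mathcal L=\delta\nabla$, acting componentwise, and let $p'=p/(p-1)$. Bakry's theorem, in the form of Carbonaro and Dragičević (2013, Corollary 4), gives for convex $V$ and real centred $g\in L^2$
$$\|\nabla\mathcal L^{-1/2}g\|_{p'}\le12(p-1)\|g\|_{p'}.$$
The same bound holds for vector-valued $g$. To see this, apply it to $\langle g,\zeta\rangle$ with $\zeta$ standard Gaussian, and average the $p'$-th powers. Concavity of $t^{p'/2}$ gives $\mathrm E|B\zeta|^{p'}\ge|B|^{p'}\mathrm E|\zeta_1|^{p'}$ for every matrix $B$, and the claim follows.

Let $\mathcal L_1=\mathcal L+\nabla^2V$ act on fields, so that $\nabla e^{-t\mathcal L}=e^{-t\mathcal L_1}\nabla$. For centred $g$ of the appropriate shapes,
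$$\mathrm E\langle\delta F,g\rangle=\mathrm E\langle\mathcal L_1^{1/2}F,\nabla\mathcal L^{-1/2}g\rangle,\qquad \mathrm E\langle\mathcal L^{1/2}F,g\rangle=\mathrm E\langle\nabla F,\nabla\mathcal L^{-1/2}g\rangle.$$
Since $\delta F$ and $\mathcal L^{1/2}F$ are centred, duality gives
$$\|\delta F\|_p\le24p\|\mathcal L_1^{1/2}F\|_p,\qquad\|\mathcal L^{1/2}F\|_p\le24p\|\nabla F\|_p.$$

Both semigroups are contractions on $L^p$; for $\mathcal L_1$ this follows from the Trotter formula. Duhamel's formula then gives $\|e^{-t\mathcal L_1}-e^{-t\mathcal L}\|_{p\to p}\le2\wedge\kappa t$. Inserting this into
$$\mathcal L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(I-e^{-t\mathcal L})\,t^{-3/2}dt,$$
and the same formula for $\mathcal L_1$, yields $\|\mathcal L_1^{1/2}F-\mathcal L^{1/2}F\|_p\le C\|F\|_p$. The three bounds together prove the lemma. ∎

### A.2 Proof of Theorem 2

Let $\phi_t=(X_t,P_t)$ be the Hamiltonian flow of $H$. It preserves $H$, volume and $\Pi$, and it is $e^{\kappa|t|}$-Lipschitz. Norms in this subsection are taken under $\Pi$.

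**Lemma 2.** *Let $\Lambda=\Psi_\gamma-\phi_h$. For $p\ge2$ and $\gamma\le1$,*
$$\|\Lambda\|_p+\|\nabla\Lambda\|_p\le Cp^{5/2}h^3\Delta,\qquad\big\|1\wedge|D|\big\|_p\le Cp^{9/2}h^3\Delta.$$

*Proof.* Put $f(x)=\nabla U(x)-x$, $R=\nabla f=\nabla^2U-I$ and $f_t=f(X_t)$. By (7) and (A2), $\|R\|_p\le C\sqrt p\,\Delta$.

The time derivatives of $f_t$ are $\dot f_t=F_1\circ\phi_t$ and $\ddot f_t=F_2\circ\phi_t$, where
$$F_1=R\xi,\qquad F_2=\nabla^3U[\xi,\xi]-R\nabla U=\nabla^3U[\xi\xi^\top-I]-\delta R.$$
Here $\delta$ is taken under $\pi$. Their gradients are
$$\nabla_xF_1=\nabla^3U[\xi],\qquad\nabla_\xi F_1=R,\qquad\nabla_\xi F_2=2\nabla^3U[\xi],$$
$$\nabla_xF_2=\nabla^4U[\xi\xi^\top-I]-\delta(\nabla^3U)-R\,\nabla^2U.$$
For a fixed tensor $B$, Gaussian hypercontractivity gives $\|B[\xi]\|_p\le\sqrt p\,|B|$ and $\|B[\xi\xi^\top-I]\|_p\le2p|B|$. Together with Lemma 1, this shows that
$$\|F_j\|_p+\|\nabla F_j\|_p\le Cp^{5/2}\Delta,\qquad j=1,2.\tag{8}$$
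By invariance of $\Pi$ and the Lipschitz bound on the flow, (8) also holds for $F_j\circ\phi_t$ when $0\le t\le h$.

Variation of constants gives
$$X_h=x\cos h+s\xi-\int_0^h\sin(h-t)f_t\,dt,\qquad P_h=-sx+\xi\cos h-\int_0^h\cos(h-t)f_t\,dt.$$
In the same notation, (4) reads
$$y=x\cos h+s\xi-\gamma f_0,\qquad\xi'=-sx+\xi\cos h-\tau(\cos h)f_0-\tau f(y).$$
The two components of $\Lambda$ are therefore
$$\Lambda_1=\int_0^h\sin(h-t)(f_t-f_0)\,dt,\qquad\Lambda_2=Q+\tau\{f(X_h)-f(y)\},$$
where
$$Q=\int_0^h\cos(h-t)f_t\,dt-\tau(\cos h)f_0-\tau f_h.$$
As a linear functional of the path $f_t$, $Q$ vanishes on constants and equals $\tau(\sin h-h)=O(h^4)$ on the path $f_t=t$. Taylor's formula thus gives
$$\Lambda_1=\int_0^hk_1(t)\dot f_t\,dt,\qquad Q=\tau(\sin h-h)\dot f_0+\int_0^hk_2(t)\ddot f_t\,dt,$$
with deterministic kernels satisfying $|k_j|\le Ch^2$. By (8), $\Lambda_1$, $Q$ and their gradients have $L^p$ norm at most $Cp^{5/2}h^3\Delta$.

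The remaining term satisfies $|f(X_h)-f(y)|\le\kappa|\Lambda_1|$. Its gradient is
$$\{R(X_h)-R(y)\}\nabla X_h-R(y)\nabla\Lambda_1,$$
which has norm at most $C(|\Lambda_1|+|\nabla\Lambda_1|)$ by (A1). This proves the first bound.

For the second, let $\Xi=\Lambda\circ\phi_{-h}$, which obeys the same bound as $\Lambda$. Conservation of $H$ and Taylor's formula give
$$D(\phi_{-h}w)=H(w+\Xi(w))-H(w)=\delta\Xi+\operatorname{tr}\nabla\Xi+O(|\Xi|^2),$$
where $\delta$ is now taken under $\Pi$. The map $w\mapsto w+\Xi(w)$ equals $\Psi_\gamma\circ\phi_{-h}$, so $\det(I+\nabla\Xi)=1$. Wherever $|\nabla\Xi|\le1/2$, the series for $\log\det$ then gives $|\operatorname{tr}\nabla\Xi|\le|\nabla\Xi|^2$. Consequently, at every point,
$$1\wedge|D\circ\phi_{-h}|\le|\delta\Xi|+C(|\Xi|+|\nabla\Xi|).\tag{9}$$
Lemma 1 completes the proof. ∎

The bound on $1-\bar\alpha$ follows from (5) and Lemma 2 with $p=2$.

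The mixing bound uses the standard conductance argument. Take $p$ and $\gamma$ as in (6). For small $c_1$, Lemma 2 and Markov's inequality give
$$\Pi(|D|>1/16)\le e^{-p}.\tag{10}$$
Hence the rejection probability is at most $1/8$ on a set $\Omega$ with $\pi(\Omega^c)\le16e^{-p}$. If $|x-x'|\le r:=s/(2+2\kappa)$, the proposals from $x$ and $x'$ are within total variation distance $1/4$. If also $x,x'\in\Omega$, then $\|P(x,\cdot)-P(x',\cdot)\|_{TV}\le1/2$.

Let $\sigma=\varepsilon/(2M)$, and let $A$ satisfy $\sigma<\pi(A)\le1/2$. Define
$$A_1=\{x\in A\cap\Omega:P(x,A^c)<1/4\},\qquad A_2=\{x\in A^c\cap\Omega:P(x,A)<1/4\},$$
and let $A_3$ be the complement of their union. The sets $A_1$ and $A_2$ are at distance at least $r$. The isoperimetric inequality for strongly log-concave measures (Cousins and Vempala, 2014) gives $\pi(A_3)\ge cr\,\pi(A_1)\pi(A_2)$.

Either $\pi(A_3)\ge\pi(A)/2$, or else $\pi(A_1)\ge\pi(A)/2$ and $\pi(A_2)\ge1/4$. In both cases $\pi(A_3)\ge c\sqrt\gamma\,\pi(A)$. By reversibility, for large $C_1$,
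$$\int_AP(x,A^c)\,\pi(dx)\ge\tfrac18\{\pi(A_3)-16e^{-p}\}\ge c\sqrt\gamma\,\pi(A).$$
So the $\sigma$-conductance $\Phi_\sigma$ of $\bar P$ is at least $c\sqrt\gamma$. Lovász and Simonovits (1993) show that for $M$-warm $\nu$,
$$\|\nu\bar P^k-\pi\|_{TV}\le M\sigma+M(1-\Phi_\sigma^2/2)^k.$$
This proves the claim for GI-MALA.

For GI-RWM, translate so that $\mu=0$. Then (5) holds with $\Psi_\gamma$ replaced by the rotation $(x\cos h+s\xi,\,-sx+\xi\cos h)$. The local error becomes
$$\Lambda=\int_0^h\big(\sin(h-t)f_t,\ \cos(h-t)f_t\big)\,dt.$$
Since $\mathrm Ef=-\mathrm Ex$, (7) gives $\|f\|_p+\|\nabla f\|_p\le Cp\Delta'$. Now (9) and Lemma 1 give $\|1\wedge|D|\|_p\le Cp^3h\Delta'$. Thus (10) holds for the stated $\gamma$, and the rest of the argument is unchanged. ∎

### A.3 Proof of Theorem 3

We first show that a round of Step 1 contracts, by the usual synchronous coupling (see Bou-Rabee et al., 2020). Let $h'\asymp\gamma$ be the angle belonging to step size $\gamma^2$. For small $c_1$, the number $\omega=\gamma^2N^2$ lies in $[1/(16\kappa^3),1/(4\kappa^3)]$. Iterating (4) gives the positions
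$$x_j=x_0+j(\sin h')\xi-\gamma^2j\,\nabla U(x_0)-2\gamma^2\sum_{0<i<j}(j-i)\nabla U(x_i).$$
The differences between two trajectories with the same $\xi$ therefore satisfy
$$d_j=d_0-\sum_{i<j}w_{ji}B_id_i,\qquad w_{ji}\ge0,\quad\sum_iw_{ji}=\gamma^2j^2,\quad\kappa^{-1}I\preceq B_i\preceq\kappa I.$$
This gives $\max_{j\le N}|d_j|\le2|d_0|$, and then $|d_j-d_0|\le2\omega\kappa|d_0|$. Hence
$$|d_N|\le(1-\omega/\kappa+2\omega^2\kappa^2)|d_0|\le\{1-\omega/(2\kappa)\}|d_0|.$$

The map $\Psi_{\gamma^2}$ is $(1+Ch')$-Lipschitz, and $Nh'\le C$. Telescoping along the exact flow, which preserves $\Pi$, and using Lemma 2, we obtain
$$\|\Psi_{\gamma^2}^N-\phi_{Nh'}\|_p\le CNp^{5/2}h'^3\Delta\le Cp^{5/2}\gamma^2\Delta\le Cc_1^{3/2}\sqrt\gamma/p^2.$$

Let $Z_k$ be the state after $k$ rounds. Let $Z_k^*\sim\pi$ be the stationary chain that uses the exact flow and the same momenta. Since $\|Z_0-Z_0^*\|_p\le C\sqrt{dp}$, the last two displays give
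$$\|Z_K-Z_K^*\|_p\le C(1-c)^K\sqrt{dp}+Cc_1^{3/2}\sqrt\gamma/p^2.$$
Take $c_1$ small and the constant in $K$ large. By Markov's inequality, with probability at least $1-e^{-p}$ the means of the Step 2 proposals from $Z_K$ and $Z_K^*$ differ by at most $s/(4\sqrt p)$. For two such Gaussians, the log-likelihood ratio exceeds $1$ with probability at most $e^{-p}$. The laws $\nu$ and $\nu^*$ of the two proposals thus satisfy $\nu(A)\le e\,\nu^*(A)+2e^{-p}$ for every set $A$.

Volume preservation and (10) give $\nu^*(A)\le e\,\pi(A)+e^{-p}$. Hence $\nu(A)\le e^2\pi(A)+5e^{-p}$. With $\delta_0=\int(\nu-e^2\pi)_+\le5e^{-p}$, the law $\min(\nu,e^2\pi)+\delta_0\pi$ is $9$-warm and within distance $\delta_0$ of $\nu$. By Theorem 2, the final error is at most $\varepsilon/2+5e^{-p}\le\varepsilon$. Counting the steps gives the stated cost. ∎

### A.4 Proof of Theorem 4

**Lemma 3.** *Let $U$ be convex with $\nabla^2U\preceq\kappa I$. For any MH sampler, let $X\sim\pi$ and $Y\sim q(\cdot|X)$. Let $S$ be an odd function, $\mathcal S=\{S(Y-X)\ge0\}$, and $u$ a unit vector. Then*
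$$\bar\alpha\le2\Pr(\mathcal S),\qquad\frac1{t(1/4,2)}\le C\,\mathrm E\big[1\wedge\{u^\top(Y-X)\}^2;\ \mathcal S\big].$$

*Proof.* The measure $\pi(x)q(y|x)\alpha(x,y)\,dx\,dy$ is symmetric, and at least one of $S(y-x)$ and $S(x-y)$ is nonnegative. Hence
$$\mathrm E[g\,\alpha]\le2\,\mathrm E[g;\mathcal S]\tag{11}$$
for every symmetric function $g(x,y)\ge0$. Taking $g=1$ gives the first claim.

Since $\nabla^2U\preceq\kappa I$, the conditional density of $\pi$ on any line is at most $\sqrt{\kappa/(2\pi)}$. The same bound therefore holds for the density of $u^\top X$. Let $F(x)$ be $4\sqrt\kappa\,(u^\top x-t_0)$ clipped to $[-1,1]$, with $t_0$ chosen so that $\pi(F)=0$. Then $\pi(F^2)\ge0.8$, and $\nu=(1+F)\pi$ is $2$-warm. By the spectral theorem,
$$2\|\nu\bar P^k-\pi\|_{TV}\ge\langle F,\bar P^kF\rangle_\pi\ge0.8-\frac k4\,\mathrm E[\{F(Y)-F(X)\}^2\alpha].$$
Applying (11) to the last term gives the second claim. ∎

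Let $\lambda$ be the least eigenvalue of $\gamma\Sigma$, with unit eigenvector $u$. Write
$$Y-X=-\gamma\Sigma Z,\qquad Z=\nabla U(X)-\sqrt\vartheta\,(\gamma\Sigma)^{-1/2}\xi,$$
where $\vartheta=2-\gamma$ for GI-MALA and $\vartheta=2$ for MALA. The Brascamp–Lieb inequality, applied in $(X,\xi)$, gives
$$\operatorname{Var}g(Z)\le v\,\mathrm E|\nabla g(Z)|^2,\qquad v=\kappa+2/\lambda.\tag{12}$$
Integration by parts gives $\mathrm E\nabla U=0$ and the Bartlett identity
$$\mathrm E[\partial_iU\,\partial_jU\,\partial_kU]=\mathrm E[\partial_{ij}U\,\partial_kU+\partial_jU\,\partial_{ik}U]=2\,\mathrm E\,\partial_{ijk}U.$$
So $\mathrm EZ=0$ and $\mathrm EZ^{\otimes3}=2\bar T$.

With $\Gamma=\mathrm EZZ^\top$, consider the odd polynomial
$$S_0(z)=\bar T[z,z,z]-3\bar T[\Gamma,z].$$
It satisfies $\mathrm ES_0(Z)=2|\bar T|^2$, $\mathrm E\nabla S_0(Z)=0$, $\mathrm E\nabla^2S_0(Z)=0$ and $\nabla^3S_0=6\bar T$. Three applications of (12) give $\operatorname{Var}S_0(Z)\le36v^3|\bar T|^2$.

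Take $S(z)=S_0((\gamma\Sigma)^{-1}z)$, so that $\mathcal S=\{S_0(Z)\le0\}$. Chebyshev's inequality gives
$$\Pr(\mathcal S)\le9v^3|\bar T|^{-2}\le C(1\wedge\lambda)^{-3}|\bar T|^{-2}.\tag{13}$$
Also $\mathrm E(u^\top Z)^4\le5v^2$ by (12), so $\|1\wedge\{u^\top(Y-X)\}^2\|_2\le C(1\wedge\lambda)$. By Cauchy–Schwarz and $\Pr(\mathcal S)^{1/2}\le\Pr(\mathcal S)^{1/3}$,
$$\mathrm E\big[1\wedge\{u^\top(Y-X)\}^2;\ \mathcal S\big]\le C(1\wedge\lambda)\Pr(\mathcal S)^{1/3}\le C|\bar T|^{-2/3}.\tag{14}$$
Lemma 3 with (13) and (14) proves both claims. ∎

### A.5 Proof of Theorem 1

Constants now depend on $(\rho,\eta)$, and $C_0$ is chosen last. The hypothesis makes $d/n$ and $1/d$ as small as we need. All derivatives of $\psi$ of positive order are bounded, and $t\psi'''(t)<0$ for $t\ne0$.

**Step 1 (the design).** Put $t_i=a_i^\top\beta_0$. With probability at least $1-\eta$, all of the following hold:

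- (D1) $d/2\le|a_i|^2\le2d$ for all $i$, and $\sum_ia_ia_i^\top\preceq CnI$.
- (D2) $|\nabla L(\beta_0)|\le C\sqrt{nd}$, $\sum_it_i^4\le Cn$ and $-\sum_it_i\psi'''(t_i)\ge cn$.
- (D3) $\nabla^2L(\beta)\succeq\frac n8\psi''(2|\beta|)I$ for all $\beta$.
- (D4) $|\sum_iw_ia_i^{\otimes3}|^2\le C(d^3+nd)|w|^2$ for all $w\in\mathbb R^n$. If $n\le d^{3/2}$, the left side is also at least $cd^3|w|^2$.

Statement (D1) is standard Gaussian concentration. Statement (D2) follows from Markov's and Chebyshev's inequalities.

For (D3), consider the sets $\{a:|a^\top\beta|\le2|\beta|,\ |a^\top u|\ge1/2\}$ with $|u|=1$. Each has Gaussian measure above $0.57$, and the class has VC dimension $O(d)$. By the VC inequality, with the required probability every such set contains at least $n/2$ of the covariates. This gives (D3).

For (D4) we use a Hermite decomposition, as is usual for kernel matrices (see Ghorbani et al., 2021). Write $a_i^{\otimes3}=\mathcal H_i+3\operatorname{Sym}(a_i\otimes I)$. By (D1), $|\mathcal H_i|\asymp d^{3/2}$ and
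$$\Big|\sum_iw_i\operatorname{Sym}(a_i\otimes I)\Big|\le C\sqrt{nd}\,|w|.$$
The second-moment operator $\Gamma_3$ of $\mathcal H_i$ is six times the projection onto symmetric tensors. Let $G_{ij}=\langle\mathcal H_i,\mathcal H_j\rangle$ for $i\ne j$, and $G_{ii}=0$.

In $\mathrm E\operatorname{tr}G^4$, a term with four distinct indices equals $\operatorname{tr}\Gamma_3^4\le Cd^3$. By Hölder's inequality and hypercontractivity, each of the other $O(n^3)$ terms is at most $\mathrm EG_{12}^4\le C(\operatorname{tr}\Gamma_3^2)^2\le Cd^6$. Markov's inequality now gives
$$\|G\|\le C(nd^{3/4}+n^{3/4}d^{3/2})\le C(nd+d^3).$$
When $n\le d^{3/2}$, both $\|G\|$ and $nd$ are $o(d^3)$. Since $|\sum_iw_i\mathcal H_i|^2=\sum_iw_i^2|\mathcal H_i|^2+w^\top Gw$, both parts of (D4) follow.

From now on we fix data satisfying (D1)–(D4). By (D1)–(D3), $\hat\beta$ exists, $|\hat\beta-\beta_0|\le C\sqrt{d/n}$ and $cnI\preceq J\preceq CnI$.

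**Step 2 (whitening and localization).** Define
$$\beta(x)=\hat\beta+J^{-1/2}x,\qquad U(x)=L(\beta(x)),\qquad v_i=J^{-1/2}a_i,\qquad z_i(x)=a_i^\top\beta(x).$$
The Laplace parameters become $(0,I)$. We have $|v_i|^2\asymp d/n$ and $\nabla^kU=\sum_i\psi^{(k)}(z_i)v_i^{\otimes k}$ for $k\ge2$.

Let $g_k$ be the least constant such that $|\sum_iw_iv_i^{\otimes k}|\le g_k|w|$ for all $w$. Summing over the last tensor index shows that $g_{k+1}\le g_k\max_i|v_i|$. With (D1) and (D4) this gives
$$g_1\le C,\qquad g_2\le C\sqrt{d/n},\qquad g_3+g_4\le C\Delta_n/\sqrt n.\tag{15}$$
Hence $|\nabla^3U|+|\nabla^4U|\le C\Delta_n$, and $|\nabla^3U[u]|\le C\sqrt{d/n}$ for unit vectors $u$.

The potential $U$ is not strongly convex in the tails, so we modify it there. Fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. Set
$$\tilde U(x)=U(x)+n\chi(|x|^2/n),\qquad\tilde\pi\propto e^{-\tilde U}.$$
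The added term is convex with bounded Hessian, equal to $2I$ for $|x|^2\ge2n$. Its third and fourth derivatives have norm at most $C\sqrt{d/n}$. Together with (D3), this shows that $\tilde U$ satisfies (A1) with $\kappa\le C$, and that $|\nabla^3\tilde U|+|\nabla^4\tilde U|\le C\Delta_n$.

Let $\mathcal B_r=\{|x|\le r\sqrt n\}$ for a fixed $r\le1$. Both potentials exceed their minimum by at most $\kappa|x|^2/2$. Outside $\mathcal B_r$, convexity shows that they exceed it by at least $r\sqrt n\,|x|/(2\kappa)$. Integrating these bounds gives, for large $C_0$,
$$\pi(\mathcal B_r^c)+\tilde\pi(\mathcal B_r^c)\le2\big(Cr^{-1}\sqrt{d/n}\big)^de^{-r^2n/(4\kappa)}\le e^{-cn}.\tag{16}$$
In particular $\|\pi-\tilde\pi\|_{TV}\le e^{-cn}$. Expectations below are under $\tilde\pi$. By (16), the term involving $\chi$ contributes $O(e^{-cn})$ to $\mathrm E\nabla^k\tilde U$ for $k=1,2,3$.

**Step 3 (the direction of skewness).** Let $u_0=J^{1/2}\beta_0/|J^{1/2}\beta_0|$. Then $v_i^\top u_0=t_i/|J^{1/2}\beta_0|$, and $|J^{1/2}\beta_0|\asymp\sqrt n$. Let $\omega_i\asymp d/n$ be any weights. We claim that
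$$-\sum_i\omega_i\,\psi'''(z_i(x))\,v_i^\top u'\ge c\,d/\sqrt n\tag{17}$$
whenever $|\beta(x)-\beta_0|+|u'-u_0|$ is below a small constant.

When $\beta(x)=\beta_0$ and $u'=u_0$, every term is nonnegative and (D2) gives the bound. By Cauchy–Schwarz, (D1) and (15), moving to a general $(x,u')$ changes the sum by at most $C(d/\sqrt n)\{|\beta(x)-\beta_0|+|u'-u_0|\}$. This proves the claim.

**Step 4 (the mean, the mean Hessian and the mean third derivative).** Let $m=\mathrm Ex$, so that $|m|^2\le\kappa d$. Let $\sigma_i^2=\operatorname{Var}(v_i^\top x)\asymp d/n$. Expand $\psi'(z_i(x))$ to second order about $x=m$. By (7), the expected remainder is $O((d/n)^{3/2})$. The identity $\mathrm E\nabla\tilde U=0$ and (15) then give
$$\nabla U(m)=-\frac12\sum_i\sigma_i^2\,\psi'''(z_i(m))\,v_i+O(d^{3/2}/n).$$
The sum has norm at most $Cd/\sqrt n$ by (15), and at least $cd/\sqrt n$ by (17). The error term is smaller by a factor $\sqrt{d/n}$. Since $|\nabla U(m)|\asymp|m|$, we conclude that
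$$|m|\asymp d/\sqrt n.\tag{18}$$

Next, since $\nabla^2U(0)=I$,
$$\mathrm E\nabla^2U-I=\sum_iw_iv_iv_i^\top,\qquad w_i=\mathrm E\psi''(z_i(x))-\psi''(z_i(0)).$$
Expanding about $m$ gives $|w_i|\le C(|v_i^\top m|+d/n)$, so $|w|\le Cd/\sqrt n$ by (18). Then (15) gives $|\mathrm E\nabla^2\tilde U-I|\le Cd^{3/2}/n$. Thus $\tilde U$ satisfies (A2) with $\Delta=C\Delta_n$.

Finally, the vector $(\psi'''(t_i))_i$ has norm at least $c\sqrt n$, by (D2) and Cauchy–Schwarz. The vector $(\mathrm E\psi'''(z_i(x)))_i$ differs from it by at most $C\sqrt n\,\mathrm E|\beta(x)-\beta_0|\le C\sqrt d$. The lower bound in (D4) therefore gives
$$|\mathrm E\nabla^3\tilde U|\ge c\,d^{3/2}/n\qquad\text{when }n\le d^{3/2}.\tag{19}$$

**Step 5 (upper bounds).** Theorem 2 applies to $\tilde\pi$ with $\Delta=C\Delta_n$ and, by (18), with $\Delta'\le Cd/\sqrt n$. Since $1+\Delta_n^{2/3}\asymp1+d/n^{2/3}$, it gives the upper bounds in (i) and (ii) for $\tilde\pi$.

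To transfer them to $\pi$, let $\nu$ be $M$-warm for $\pi$. Then $\nu(\mathcal B_1^c)\le Me^{-cn}\le1/2$. Since $\pi\le\tilde\pi$ on $\mathcal B_1$, the law $\nu(\cdot\,|\,\mathcal B_1)$ is $2M$-warm for $\tilde\pi$.

Started from this law, the chains for $U$ and $\tilde U$ can be coupled to agree until a proposal leaves $\mathcal B_1$. Proposals satisfy $|Y|\le(1+\kappa)|X|+|\xi|$. By (16) and warmness, such an exit occurs within $k$ steps with probability at most $CkMe^{-cn}$. For the values of $k$ in question, the total transfer error is below $\varepsilon/2$ by the restriction on $\ell$. Applying Theorem 2 with $(\varepsilon/2,2M)$ proves the upper bounds in (i) and (ii).

The same comparison for one step gives $\bar\alpha\ge1-C\Delta_n$ in (iv). Theorem 3, applied to the explicit potential $\tilde U$, proves (v).

**Step 6 (lower bounds).** We always have $t(1/4,2)\ge1$. Lemma 3 applies to $\pi$, and its right-hand sides are expectations of bounded functions of $(X,Y)$. The proposals for $U$ and $\tilde U$ agree when $X\in\mathcal B_1$. So we may evaluate these expectations under $\tilde U$, at a negligible cost of $O(e^{-cn})$.

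For GI-MALA with $n\le d^{3/2}$, the lower bound in (i) and the bound $\bar\alpha\le Cn^2/d^3$ follow from (13), (14) and (19). For $n>d^{3/2}$ both statements are trivial.

For each of the other two samplers we will find a unit vector $u$ and a random variable $W$ such that, outside an event of probability $e^{-cn}$,
$$u^\top(Y-X)\le W-\theta,\qquad\theta=c\gamma d/\sqrt n,\qquad\|W\|_4\le C\sqrt\gamma.\tag{20}$$
Given (20), take $S(z)=u^\top z$. On $\mathcal S$ we have $W\ge\theta$ and $\{u^\top(Y-X)\}^2\le W^2\le W^4/\theta^2$. Lemma 3 then gives
$$\frac1{t(1/4,2)}\le\frac{Cn}{d^2},\qquad\bar\alpha\le\frac{Cn}{\gamma d^2},$$
which are the remaining claims. Below, $s=\sqrt{2\gamma-\gamma^2}$ for any $\gamma\in(0,2)$.

For GI-RWM, take $u=m/|m|$ and $W=-\gamma u^\top(X-m)+s\,u^\top\xi$. Then $u^\top(Y-X)=W-\gamma|m|$, and (20) follows from (7) and (18).

For Hessian GI-MALA, take $u=u_0$ and $F(x)=A_xu_0$, where $A_x=[\nabla^2\tilde U(x)]^{-1}$. Since $F^\top\nabla\tilde U=\delta F+\operatorname{div}F$,
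$$u_0^\top(Y-X)=W-\gamma\operatorname{div}F(X),\qquad W=-\gamma\,\delta F(X)+s\,u_0^\top A_X^{1/2}\xi.$$
By (A1), $|F|\le C$ and $|\nabla F|=|A_x\nabla^3\tilde U[A_xu_0]|\le C$. Lemma 1 thus gives $\|W\|_4\le C\sqrt\gamma$.

On $\mathcal B_1$, differentiating the inverse matrix gives
$$\operatorname{div}F(x)=-\sum_i(v_i^\top A_xv_i)\,\psi'''(z_i(x))\,v_i^\top A_xu_0,\qquad v_i^\top A_xv_i\asymp d/n.$$
This has the form (17) with $u'=A_xu_0$. Since $\psi''$ is bounded and Lipschitz, (15) and (D2) give
$$|A_xu_0-u_0|^2\le C\big|\{\nabla^2U(x)-I\}u_0\big|^2\le C\sum_i|v_i^\top x|\,(v_i^\top u_0)^2\le C|x|/\sqrt n.$$
On $\mathcal B_r$ we also have $|\beta(x)-\beta_0|\le C(r+\sqrt{d/n})$. For a small fixed $r$, (17) therefore gives $\operatorname{div}F\ge cd/\sqrt n$ throughout $\mathcal B_r$. With (16), this proves (20) and completes the proof. ∎
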